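# Finding the Decision Boundary of Any VC Class with Polylogarithmically Many Labels

Claude

*Autonomous unpublished manuscript*

# Chapter 1. Introduction

We describe the problem of locating a decision boundary and state the main result.

## 1.1 Active Learning and Binary Search

Binary search learns a threshold on the line with exponentially fewer labels than random sampling. Hsu's dissertation [Hsu10, §1.2] begins by asking how far this example extends. Its algorithms reduce active learning to supervised learning, and they achieve exponential savings when the noise and the disagreement coefficient are small. For rich hypothesis classes the coefficient is often as large as it can be, and then the guarantees are no better than those of passive learning.

The dissertation also raises a second difficulty [Hsu10, §5.2.4]. Labels gathered for one hypothesis class may serve another class poorly. Importance weights remove the bias, but they do not pass the label savings on to the new class.

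We address both difficulties with one theorem. Suppose the labels come from thresholding an unknown real-valued function. Then for every VC class, every input distribution, and all but a small fraction of thresholds, the decision boundary can be located with polylogarithmically many labels. No disagreement coefficient, splitting index or star number appears in the bound. The algorithm is the selective sampler CAL [CAL94], modified to corrupt its own labels at random.

## 1.2 Some Motivating Examples

**A threshold and a hidden interval.** Let the inputs be uniform on $[0,1]$. Suppose the target is positive on $[0,t]$ and on one short interval of length $\epsilon$ elsewhere. Finding the short interval takes $\Omega(1/\epsilon)$ labels, and CAL keeps querying throughout the negative region until it does so. Yet $t$ can be found by binary search. Our theorem says that the second task is easy in every VC class, including classes with no geometry along which to search.

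**Choosing the representation afterwards.** Suppose there are $K$ candidate feature maps, with $K$ exponentially large, and the target is a linear separator in one of them. The labels must be bought now, and the right feature map will be revealed later. Running one active learner per map multiplies the cost by $K$. Learning the union of the $K$ classes can take $\Omega(\min\{K,1/\epsilon\})$ labels, because the union can contain the previous example. We show that if the right features are Gaussian, then $\mathrm{polylog}(K/\epsilon)$ labels suffice at most intercepts, with polynomial dependence on the dimension.

## 1.3 Literature Review

General guarantees of exponential savings depend on a complexity parameter. Examples are the splitting index [Das05, TD17], the disagreement coefficient [Han07, DHM07, BHLZ10] and its refinement in [ZC14]. Hanneke and Yang [HY15] show that the star number governs the worst case, and that $\Omega(1/\epsilon)$ labels are necessary when it is infinite. Hanneke [Han25] removes such parameters from the leading term of the agnostic label complexity, but the noise-free lower bound remains. Competitive algorithms [PZ23] are subject to the same bound. For every VC class, a target-dependent improvement to $o(1/\epsilon)$ is possible, although it can be very slight [BHW08, Han12].

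Sampling near the decision boundary is well understood for linear separators under uniform and log-concave distributions [BBZ07, BL13]. Smooth parametric problems are treated in [Fri09]. These analyses use the geometry of a known representation.

The reuse of actively labeled data has been studied mostly by experiment, with mixed results [TM11, LLW19]. Tang and Huang [TH22] query in the joint disagreement region of several models. Van Tulder and Loog [vTL22] argue that universal reusability is impossible. They propose two necessary conditions: the later class should be contained in the original class, and it should contain the original optimum. Chapter 3 gives sufficient conditions, within that setting, for exponential savings to carry over.

## 1.4 Summary of Contributions

Chapter 2 presents Noisy CAL and proves Theorem 1.1 below. The algorithm examines points one at a time and accesses the class only through the constrained learning subroutine of [DHM07] and [Hsu10, Chapter 4]. It tolerates adversarial label noise.

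Chapter 3 shows that one labeled sample serves, simultaneously, every subclass in which the target is determined by its behavior near the boundary.

Chapter 4 shows that both qualifications in the theorem are needed. Some thresholds must be excluded, and the classifier as a whole may be impossible to learn with few labels.

## 1.5 Learning Framework

Let $\mu$ be a distribution on $\mathcal X$. Let $\mathcal F$ be a class of functions $\mathcal X\to\{\pm1\}$ with VC dimension $d\ge1$. Write $\rho(f,h):=\mu(f\ne h)$. The learner sees iid copies of $(X,Y)$ with $X\sim\mu$, and it sees $Y$ only on request. We make the usual measurability assumptions.

For labeled samples $S$ and $T$, the subroutine $\mathrm{LEARN}_{\mathcal F}(S,T)$ returns a hypothesis that is consistent with $S$ and, subject to this, makes the fewest mistakes on $T$. Let $e(S,T)$ be that number of mistakes. Set $e(S,T):=\infty$ if no hypothesis is consistent with $S$.

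**Definition 1.1.** A *score* is a function $g:\mathcal X\to[0,1]$ such that $g(X)$ is uniform and, for every $t\in(0,1)$, the class $\mathcal F$ contains the hypothesis
$$h_t(x):=\begin{cases}+1&\text{if }g(x)\le t\\-1&\text{if }g(x)>t.\end{cases}$$
The *band* of radius $r$ around the boundary of $h_t$ is $B_t(r):=\{x:|g(x)-t|\le r\}$.

Uniformity is only a normalization. Take any real-valued function with an atomless law whose thresholds lie in $\mathcal F$. Composing it with its distribution function gives a score, after deleting a null set from $\mathcal X$. For $r\le1/2$, we have $r\le\mu(B_t(r))\le2r$. The learner is not told $g$, $t$ or $\mu$.

Below, $\tilde O$ hides factors polynomial in $\log d$, $\log(1/\delta)$ and $\log\log(1/r)$.

**Theorem 1.1.** *Pick any $r,\delta\in(0,1/2]$. Given $d$, $r$, $\delta$ and $\mathrm{LEARN}_{\mathcal F}$, Noisy CAL returns a labeled sample $Z$ with the following properties.*

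1. *Let $g$ be any score. For each $t$, let $\mathcal D_t$ be a distribution with marginal $\mu$ under which $h_t$ has error at most $\nu$. Draw $\tau$ uniformly from $(0,1)$ and run the algorithm on $\mathcal D_\tau$. Let $\mathcal V$ be the set of $f\in\mathcal F$ that make no more mistakes on $Z$ than $h_\tau$ does. Then*
$$\mathbb E\Big[\sup_{f\in\mathcal V}\ \mu\big(\{f\ne h_\tau\}\cap B_\tau(r)\big)\Big]\le\delta r+9\nu.\tag{1.1}$$

2. *For every distribution of $(X,Y)$, the expected number of labels queried is*
$$\tilde O\Big(\frac{d^2}{\delta^4}\log^5\frac1r\Big).$$
*The algorithm examines $O(d\log(1/\delta)/(\delta r))$ unlabeled points and makes $O(\log(1/r))$ calls to $\mathrm{LEARN}_{\mathcal F}$ per point.*

When $\nu=0$, even the worst consistent hypothesis is correct on a $1-\delta$ fraction of the band, in expectation. A passive learner needs $\Omega(1/r)$ labels to see a single point of the band.

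The threshold need not be uniform. If $\tau$ has density at most $1/w$, then the right side of (1.1) is divided by $w$. This covers an adversarial threshold perturbed uniformly over a window of width $w$.

# Chapter 2. Reduction to Learning with Injected Noise

We present Noisy CAL and prove Theorem 1.1.

## 2.1 Introduction

CAL queries $x$ whenever both of its labels are consistent with the data. A rich class can often change the label of one isolated point at no cost, so this test may discard nothing.

Noisy CAL gives that spare capacity something else to fit. It keeps the positive examples as constraints and switches slightly fewer than half of the negative labels. It then asks whether some optimal hypothesis labels $x$ positive. A second test exchanges the roles of the two labels.

We prove two facts about these tests. Few points pass both, because an optimal hypothesis can fit only a little of the noise. Points on the true boundary usually pass both, because each failure lowers a potential that grows only slowly as the threshold moves.

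## 2.2 Algorithm

Let $\lambda:=\delta/(40\log_2(1/r))$. Let $m$ be the least positive integer satisfying
$$m\ge\frac{2L}{\lambda^2},\qquad L:=d\ln\Big(2+\frac{16m^2}{\lambda}\Big).\tag{2.1}$$
Then $m\ge2$ and $m=\Theta(d\lambda^{-2}\ln(d/\lambda))$.

Let $N:=\delta/(8r)$. If $N<m$, set $J:=0$. Otherwise, let $J$ be the largest integer with $m^J\le N$, and set
$$n_1:=\lfloor N/m^{J-1}\rfloor,\qquad n_j:=n_1m^{j-1}\quad(1\le j\le J).$$
In that case $m\le n_1\le m^2$ and $N/2\le n_J\le N$. Writing $N_j:=n_1+\dots+n_j$, we have in both cases
$$J\le\log_2(1/r),\qquad N_J\le\delta/(4r).\tag{2.2}$$
Finally, let $n_{J+1}:=\lceil C_0\,d\ln(1/\delta)/(\delta r)\rceil$ for a sufficiently large universal constant $C_0$.

> **Algorithm 2.1 (Noisy CAL)**
>
> Notes: each unlabeled point carries an independent coin $\sigma\in\{\pm1\}$ with $\Pr(\sigma=+1)=(1-\lambda)/2$.
>
> Initialize: $R_0:=\mathcal X$.
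>
> For phase $j=1,\dots,J$:
>
> 1. Obtain $n_j$ unlabeled points, and query those that lie in $R_{j-1}$.
> 2. For each $b\in\{\pm1\}$:
>    - Let $S_b$ be the examples of this phase with label $b$.
>    - Let $T_b$ be the examples of this phase with label $-b$, where the label is switched to $b$ whenever $\sigma=+1$. Let $s_b$ be the number of switches.
>    - Say that $x$ *passes test $b$* if $\ e(S_b\cup\{(x,b)\},T_b)\le\min\{e(S_b,T_b),\,s_b\}$.
> 3. Let $R_j:=\{x\in R_{j-1}:x\text{ passes both tests}\}$.
>
> Obtain $n_{J+1}$ further points, and query those that lie in $R_J$.
>
> Return: these last labeled examples, as $Z$.

The regions are stored implicitly, and membership is decided by running the tests. If no label were ever switched, the two tests would be exactly those of CAL. The comparison with $s_b$ matters only when the queried labels are inconsistent with $\mathcal F$.

## 2.3 Leave-One-Out Bounds

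The analysis holds out one point and tests it against the rest. We first rewrite the test in that form.

Fix a region $R$, a sign $b$, and points $X_0,\dots,X_n$ with coins $\sigma_0,\dots,\sigma_n$. Define
$$I:=\{i:X_i\in R\},\qquad\mathcal A:=\big\{\{i\in I:f(X_i)=b\}:f\in\mathcal F\big\},\qquad\sigma(u):=\sum_{i\in u}\sigma_i.$$
Hold out $i\in I$, and build test $b$ from the other points of $I$. Let $v\subseteq I\setminus\{i\}$ index those with label $b$. With $\max\emptyset=-\infty$, put
$$M_{\rm in}:=\max_{u\in\mathcal A:\ u\supseteq v\cup\{i\}}\sigma\big(u\setminus(v\cup\{i\})\big),\qquad M_{\rm out}:=\max_{u\in\mathcal A:\ u\supseteq v,\ i\notin u}\sigma(u\setminus v).$$
A hypothesis with set $u$ is consistent with $S_b$ exactly when $u\supseteq v$. It then makes $s_b-\sigma(u\setminus(v\cup\{i\}))$ mistakes on $T_b$. Therefore
$$X_i\text{ passes test }b\iff M_{\rm in}\ge\max\{M_{\rm out},0\}.\tag{2.3}$$
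Neither $M_{\rm in}$ nor $M_{\rm out}$ depends on $\sigma_i$.

Our potential is $\Gamma(v):=\max\{\sigma(u\setminus v):u\in\mathcal A,\ u\supseteq v\}$. It satisfies
$$\Gamma(v)=\max\{M_{\rm out},\,M_{\rm in}+\sigma_i\},\qquad\Gamma(v\cup\{i\})=M_{\rm in}.\tag{2.4}$$

The first lemma limits how much noise a hypothesis can fit.

**Lemma 2.1.** *Fix the points and any $v\subseteq I$. Let*
$$G:=\max\Big\{0,\ \max_{u\in\mathcal A}\big[\sigma(u\setminus v)+\tfrac\lambda2|u\setminus v|\big]\Big\}.$$
*Then $\mathbb E_\sigma[G]\le d\ln(|I|+2)/\lambda$.*

*Proof.* Since $\mathbb E\sigma_i=-\lambda$, Hoeffding's lemma gives
$$\mathbb E\exp\big(\lambda(\sigma_i+\lambda/2)\big)\le\exp(-\lambda^2/2+\lambda^2/2)=1.$$
By independence and Sauer's lemma, $\mathbb Ee^{\lambda G}\le1+|\mathcal A|\le(|I|+2)^d$. Now apply Jensen's inequality. □

The second lemma shows that the regions shrink geometrically, whatever the labels are.

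**Lemma 2.2.** *For every distribution of $(X,Y)$ and every $1\le j\le J$,*
$$n_j\,\mathbb E[\mu(R_{j-1})]\le8m^2\qquad\text{and}\qquad\mathbb E[\mu(R_j)]\le8m/n_j.$$

*Proof.* For $j=1$, the first inequality holds because $n_1\le m^2$. For $j>1$, it follows from the second inequality for $j-1$. So it suffices to derive the second inequality from the first.

Condition on $R:=R_{j-1}$ and write $n:=n_j$. Add an independent triple $(X_0,Y_0,\sigma_0)$ to the $n$ triples of the phase. Fix $b$ and let $v:=\{i\in I:Y_i=b\}$. Let $P$ be the set of $i\in I\setminus v$ such that $\sigma_i=+1$ and $X_i$ passes test $b$ when held out.

Suppose $i\in P$. By (2.3) and (2.4),
$$\Gamma(v)=M_{\rm in}+1>\max\{M_{\rm out},0\}.$$
So every set $u$ attaining $\Gamma(v)$ contains $i$ and has $\sigma(u\setminus v)>0$. Hence, if $P$ is nonempty, $|P|\le|u\setminus v|\le2G/\lambda$. Lemma 2.1 and Jensen's inequality give
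$$\mathbb E|P|\le2d\ln\big(2+(n+1)\mu(R)\big)/\lambda^2.$$

By exchangeability, $\mathbb E|P|=(n+1)\Pr(0\in P)$. The event $\sigma_0=+1$ has probability at least $1/4$, and it is independent of the other conditions for $0\in P$. Thus
$$\Pr\big(X_0\in R,\ Y_0=-b,\ X_0\text{ passes test }b\big)\le\frac{8d\ln(2+(n+1)\mu(R))}{\lambda^2n}.$$
A point of $R_j$ passes both tests. Sum over $b$, remove the conditioning, and apply Jensen's inequality again. Since $(n+1)\mathbb E\mu(R)\le16m^2$, we get
$$\mathbb E\mu(R_j)\le\frac{16d\ln(2+16m^2)}{\lambda^2n}\le\frac{16L}{\lambda^2n}\le\frac{8m}{n}.\qquad\square$$

## 2.4 Correctness Analysis

A random point $X_0$ lies on the boundary of $h_t$ when $t=g(X_0)$, and this threshold is uniformly distributed. We show that $X_0$ usually survives when the labels come from this threshold. The main step concerns one phase in a fixed region.

**Lemma 2.3.** *Fix a score $g$, a region $R$, and an open interval $\Lambda\subseteq(0,1)$. Let $X_0,\dots,X_n$ be iid from $\mu$. Build the two tests from those of $X_1,\dots,X_n$ that lie in $R$, labeled by $h_{g(X_0)}$. Then*
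$$\Pr\big(g(X_0)\in\Lambda,\ X_0\in R,\ X_0\text{ fails a test}\big)\le2\lambda|\Lambda|+\frac{2d\ln(2+(n+1)\mu(R))}{\lambda(n+1)}.$$

*Proof.* Consider $b=+1$. Condition on the points, whose scores are almost surely distinct. List the indices in $I$ with score in $\Lambda$ as $i_1,\dots,i_k$, in increasing order of score. Let
$$v_0:=\{i\in I:g(X_i)\le\inf\Lambda\},\qquad v_\ell:=v_0\cup\{i_1,\dots,i_\ell\}.$$
Each $v_\ell$ is realized by some $h_t$. Hence $v_\ell\in\mathcal A$ and $\Gamma(v_\ell)\ge0$.

Let $F_\ell$ indicate that $X_{i_\ell}$ fails test $+1$ when it is held out and the other points are labeled by $h_{g(X_{i_\ell})}$. The positive examples are then indexed by $v_{\ell-1}$. Since $v_{\ell-1}\in\mathcal A$, we have $M_{\rm out}\ge0$. Both maxima are integers, so (2.3) shows that $F_\ell=1$ exactly when $M_{\rm out}-M_{\rm in}\ge1$. By (2.4),
$$\Gamma(v_{\ell-1})-\Gamma(v_\ell)=\max\{M_{\rm out}-M_{\rm in},\ \sigma_{i_\ell}\}\ge\sigma_{i_\ell}+(1-\sigma_{i_\ell})F_\ell.$$

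The variable $F_\ell$ does not depend on $\sigma_{i_\ell}$. Sum over $\ell$, average over the coins, and use $\Gamma(v_k)\ge0$. This gives
$$\mathbb E_\sigma\Gamma(v_0)\ge-\lambda k+(1+\lambda)\sum_{\ell=1}^k\mathbb E_\sigma F_\ell.$$
Since $\Gamma(v_0)\le G$, Lemma 2.1 implies
$$\sum_{\ell=1}^k\mathbb E_\sigma F_\ell\le\lambda k+\frac{d\ln(|I|+2)}{\lambda}.$$

Now average over the points, using $\mathbb Ek\le(n+1)|\Lambda|$ and Jensen's inequality. By exchangeability, the left side becomes $n+1$ times the probability that $g(X_0)\in\Lambda$, $X_0\in R$, and $X_0$ fails test $+1$. So this probability is at most half of the stated bound.

For $b=-1$, start from $v_0:=\{i\in I:g(X_i)\ge\sup\Lambda\}$ and list the points in decreasing order of score. The rest of the argument is unchanged. □

Lemma 2.3 needs a fixed region, whereas the algorithm's region depends on the threshold. However, the region changes only when the threshold crosses the score of an earlier point. Each phase is much larger than all earlier phases combined, so we can afford to restart the potential at every such crossing.

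Couple the runs for all thresholds by giving them the same unlabeled points and coins. Let $R_j(t)$ be the region after phase $j$ when the labels are exactly those of $h_t$.

**Lemma 2.4.** *For every score $g$ and an independent $X_0\sim\mu$,*
$$\Pr\big(X_0\notin R_J(g(X_0))\big)\le5\lambda J.$$

*Proof.* We show that $X_0$ is removed in phase $j$ with probability at most $5\lambda$.

The scores of the earlier points cut $(0,1)$ into at most $N_{j-1}+1$ open intervals. On each of them, $R_{j-1}(t)$ is constant. Since $n_1\ge m\ge2$,
$$N_{j-1}+1=\frac{n_j-n_1}{m-1}+1\le\frac{2n_j}m.$$

First consider the intervals on which $n_j\mu(R_{j-1}(t))>8m^2/\lambda$. Apply Lemma 2.2 and Markov's inequality for each fixed $t$, and integrate over $t$. The expected total length of these intervals is at most $\lambda$. So $g(X_0)$ falls in one of them with probability at most $\lambda$.

On every other interval, $(n_j+1)\mu(R_{j-1}(t))\le16m^2/\lambda$. Condition on the earlier points and coins, and apply Lemma 2.3 to each such interval. By (2.1), their total contribution is at most
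$$2\lambda+\frac{2n_j}m\cdot\frac{2L}{\lambda n_j}\le4\lambda.\qquad\square$$

*Proof of Theorem 1.1, part 1.* We bound the mass of the band outside $R_J$, and then the errors inside $R_J$. Write $B_t$ for $B_t(r)$.

*Outside the region.* We have $R_J(t)=R_J(g(X_0))$ unless one of the first $N_J$ points has its score between $t$ and $g(X_0)$. Given $X_0$, this has probability at most $N_J|t-g(X_0)|$. Integrate over $|t-g(X_0)|\le r$, and use Lemma 2.4 and (2.2):
$$\int_0^1\mathbb E\,\mu\big(B_t\setminus R_J(t)\big)\,dt\le2r\cdot5\lambda J+N_Jr^2\le\frac{\delta r}2.$$
Under $\mathcal D_t$, the first $N_J$ labels all agree with $h_t$, except with probability at most $N_J\nu$. When they agree, $R_J=R_J(t)$. Since $2rN_J\nu\le\nu$, the actual run satisfies
$$\mathbb E\,\mu(B_\tau\setminus R_J)\le\delta r/2+\nu.\tag{2.5}$$

*Inside the region.* Condition on $\tau=t$ and on $R_J$, and write $n:=n_{J+1}$. The sets $E_f:=\{f\ne h_t\}\cap R_J\cap B_t$ form a class of VC dimension at most $d$. Among the last $n$ points, let $k$ be the number in $B_t$, let $k_f$ be the number in $E_f$, and let $W$ be the number whose label differs from $h_t$.

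Every point counted by $k_f$ belongs to $Z$, and either $f$ or $h_t$ makes a mistake on it. So $k_f\le2W$ for all $f\in\mathcal V$. Also $\mathbb EW\le n\nu$.

Apply a Chernoff bound to $k$. Then, given $k$, apply Lemma A.1 to $\mu(\cdot\mid B_t)$ with $\gamma=\delta/16$. If $C_0$ is large enough, then with probability at least $1-\delta/8$,
$$k\ge\frac{n\mu(B_t)}2\qquad\text{and}\qquad\mu(E_f\mid B_t)\le\frac{2k_f}k+\frac\delta{16}\quad\text{for all }f\in\mathcal F.$$
On this event, $\mu(E_f)\le8W/n+\delta r/8$ for all $f\in\mathcal V$. Off this event, $\mu(E_f)\le2r$. Hence
$$\mathbb E\sup_{f\in\mathcal V}\mu(E_f)\le8\nu+\frac{3\delta r}8.$$
Adding (2.5) proves (1.1). □

## 2.5 Label Complexity Analysis

*Proof of Theorem 1.1, part 2.* By Lemma 2.2, each phase queries at most $8m^2$ labels in expectation.

If $J\ge1$, then $\mathbb E\mu(R_J)\le8m/n_J\le16m/N$. If $J=0$, the same bound holds because $N<m$. So the expected number of queries in the last step is at most
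$$\frac{16m\,n_{J+1}}N=O\Big(\frac{md\ln(1/\delta)}{\delta^2}\Big)=O(m^2).$$
The total is $O(m^2(J+1))$, which is the stated bound.

The number of unlabeled points is $N_J+n_{J+1}$. Each point requires at most $2J$ calls to $\mathrm{LEARN}_{\mathcal F}$, and each phase requires two more. □

## 2.6 Discussion

**Almost every threshold.** Let $\nu=0$. For $i=1,2,\dots$, run the algorithm with $r_i=2^{-i}$ and $\delta_i=1/(2i^2)$. Let $\Delta_i$ be the supremum of $\mu(f\ne h_t\mid B_t(r_i))$ over all $f\in\mathcal F$ consistent with run $i$. By (1.1), $\int_0^1\mathbb E\sum_i\Delta_i\,dt<\infty$. So for every score and almost every $t$, we have $\Delta_i\to0$ almost surely. The expected number of labels in the first $i$ runs is polynomial in $d$ and $i$.

**Bounded noise.** Suppose instead that $\Pr(Y\ne h_t(X)\mid X)\le\eta<1/2$ and that $\mu$ is known. A standard repetition argument [Kää06, HY15] applies.

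Take a finite $\gamma$-cover of $(\mathcal F,\rho)$, and partition $\mathcal X$ into cells on which every member of the cover is constant. Answer a query at $x$ by the majority label of $q$ fresh points from the cell of $x$. Let $n$ be the number of points that Noisy CAL examines. Except with probability $n(q+1)\gamma$, the member of the cover nearest to $h_t$ agrees with $h_t$ on these points and on all their fresh companions. For small $\gamma$ and $q=O(\log(n/\delta)/(1-2\eta)^2)$, every answer therefore equals $h_t(x)$ with probability at least $1-\delta$. The label cost grows by a factor of $q$, although the unlabeled cost can grow much more.

**Computation.** The subroutine is called on samples with deliberately corrupted labels. These instances can be harder than the consistency problems solved by CAL. Our efficiency claim is therefore only relative to the subroutine.

## 2.7 Bibliographic Notes

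Testing a point by retraining with one extra constraint is due to [DHM07]. Steering two learners toward opposite labels with artificial examples already appears in the SG-network of [CAL94]. Adding random labels before error minimization is a technique from transductive online learning [KK05]. Lemma 2.1 is a finite-class offset bound of the kind in [LRS15]. The leave-one-out argument follows the pattern of [HLW94]. To our knowledge, the potential argument along a family of thresholds (Lemma 2.3) and its iteration across phases (Lemma 2.4) are new.

# Chapter 3. Reusing the Labels

We show that ordinary error minimization on $Z$ succeeds for hypothesis classes chosen after the labeling is over.

## 3.1 A General Guarantee

The labels in $Z$ determine the target near its boundary. A later class can use them when this also determines the target elsewhere.

**Definition 3.1.** A class $\mathcal H\subseteq\mathcal F$ is *$(\epsilon,r,\kappa)$-pinned at $h_t$* if $h_t\in\mathcal H$ and every $h\in\mathcal H$ with $\rho(h,h_t)>\epsilon$ satisfies
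$$\mu\big(\{h\ne h_t\}\cap B_t(r)\big)\ge r/\kappa.$$

The radius $r$ may be any fixed power of $\epsilon$, since it enters the label bound only through a logarithm.

**Theorem 3.1.** *Let $\kappa\ge1$. In the setting of Theorem 1.1, run Noisy CAL with parameters $r$ and $\delta/\kappa$. With probability at least $1-\delta-9\kappa\nu/r$, the following holds simultaneously for every $\mathcal H\subseteq\mathcal F$ that is $(\epsilon,r,\kappa)$-pinned at $h_\tau$. Every $\hat h$ that minimizes the number of mistakes on $Z$ over $\mathcal H$ satisfies $\rho(\hat h,h_\tau)\le\epsilon$.*

*Proof.* By Markov's inequality, with the stated probability the supremum in (1.1) is less than $r/\kappa$. Since $h_\tau\in\mathcal H$, every minimizer $\hat h$ belongs to $\mathcal V$. Definition 3.1 then rules out $\rho(\hat h,h_\tau)>\epsilon$. □

The later learner needs no importance weights and no knowledge of how $Z$ was chosen. If $\mathcal F$ itself is pinned, Theorem 3.1 is an ordinary active learning guarantee for $\mathcal F$.

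For any score and any distribution, the class $\{h_s:0<s<1\}$ is $(\epsilon,\epsilon,1)$-pinned at each $h_t$. Thus one sample of polylogarithmic size locates the threshold to within $\epsilon$, even though the ordering of the inputs is disclosed only afterwards.

## 3.2 Linear Separators in an Unknown Representation

**Lemma 3.1.** *Suppose $\phi(X)\sim\mathcal N(0,I_p)$. Let $\mathcal H$ be the class of affine halfspaces in $\phi$. Let $g:=\Phi(\langle w,\phi\rangle)$, where $\|w\|=1$ and $\Phi$ is the standard normal distribution function. For all $\epsilon,\delta\in(0,1/2]$ and $t\in[\delta,1-\delta]$, the class $\mathcal H$ is $(\epsilon,\epsilon\delta/4,6)$-pinned at $h_t$.*

*Proof.* Put $r:=\epsilon\delta/4$ and $\xi_1:=\langle w,\phi(X)\rangle$. Any $h\in\mathcal H$ is positive exactly when $\alpha\xi_1+\beta\xi_2\le c$, for some constants $\alpha,\beta,c$ and a standard normal $\xi_2$ independent of $\xi_1$.

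Suppose $\alpha\le0$. Given $\xi_2$, the hypothesis $h$ is nondecreasing in $g$, while $h_t$ drops from $+1$ to $-1$ at $t$. So $h$ errs on an entire half of the band, which has mass $r$.

Suppose $\alpha>0$. Let $z:=\Phi^{-1}(t)$ and $U:=(c-\beta\xi_2)/\alpha-z$. Given $\xi_2$, the hypothesis $h$ thresholds $g$ at $\Phi(z+U)$. Thus
$$\rho(h,h_t)=\mathbb E|\Phi(z+U)-t|\le\tfrac12\sqrt{\mathbb EU^2}.$$
If $\rho(h,h_t)>\epsilon$, then $\mathbb EU^2>4\epsilon^2$. The variable $U$ is Gaussian, possibly degenerate, so $\mathbb EU^4\le3(\mathbb EU^2)^2$. The Paley–Zygmund inequality gives $\Pr(|U|\ge\epsilon)\ge3/16$.

The normal density at $\Phi^{-1}(u)$ is at least $\min\{u,1-u\}/2$. This is at least $\delta/4$ when $|u-t|\le\delta/2$. Hence $|U|\ge\epsilon$ implies $|\Phi(z+U)-t|\ge r$. The disagreement inside the band is therefore
$$\mathbb E\min\{r,|\Phi(z+U)-t|\}\ge3r/16\ge r/6.\qquad\square$$

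**Corollary 3.1.** *Let $\epsilon,\delta\in(0,1/4)$, and let $\phi_1,\dots,\phi_K:\mathcal X\to\mathbb R^p$ be arbitrary known feature maps. Suppose $\phi_{k^*}(X)$ is standard Gaussian for an unknown index $k^*$. Suppose the target is a halfspace in $\phi_{k^*}$ with an arbitrary fixed unit normal and a standard Gaussian intercept, and that its error is at most $\nu\le\epsilon\delta^2/216$. Then Noisy CAL queries*
$$\tilde O\Big(\frac{(p+\log K)^2}{\delta^4}\log^5\frac1{\epsilon\delta}\Big)$$
*labels in expectation. With probability at least $1-4\delta$, every halfspace in $\phi_{k^*}$ with the fewest mistakes on $Z$ is within distance $\epsilon$ of the target.*

*Proof.* Let $\mathcal F$ be the union of the $K$ classes of halfspaces. On $n>p$ points it realizes at most $K(en/(p+1))^{p+1}$ labelings, so $d=O(p+\log K)$. A standard Gaussian intercept corresponds to a uniform $\tau$, which lies in $[\delta,1-\delta]$ with probability $1-2\delta$. Apply Lemma 3.1 and Theorem 3.1 with $r=\epsilon\delta/4$ and $\kappa=6$. The assumption on $\nu$ gives $9\kappa\nu/r\le\delta$. □

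# Chapter 4. Lower Bounds

We show that Theorem 1.1 cannot be extended to all thresholds or to the whole input space.

## 4.1 A Hard Family

Let $K$ be even and let $1\le k\le K/2$. Let $\mu$ be uniform on $[0,1)$, divided into $K$ equal cells. Let $\mathcal F$ consist of the unions of at most $k+1$ intervals, so $d=2k+2$.

For a list $a=(a_1,\dots,a_k)$ of distinct cells, define a score $g_a$ as follows. It ranks the cells $a_1,\dots,a_k$ first, in that order, and then the remaining cells from left to right. Within each cell, it ranks points from left to right.

**Theorem 4.1.** *Consider any algorithm that makes at most $K/4$ queries in expectation on every noiseless target in $\mathcal F$. The algorithm may query arbitrary points. Let the score be $g_a$, and let $r\le1/(4K)$.*

1. *Let $a$ be uniformly random, and let $t$ lie in the middle half of $((\ell-1)/K,\ell/K)$ for some $\ell\le k$. With probability at least $1/2$, no point of $B_t(r)$ is queried, and some $f\in\mathcal F$ consistent with all the answers errs on half of $B_t(r)$.*

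2. *Let $k=1$, let $a_1$ be uniform among the cells of $[1/2,1)$, and let $1/K<t<1/2$. With probability at least $1/2-2/K$, the classifier returned by the algorithm has error at least $1/K$.*

*Proof.* For part 1, condition on $a_1,\dots,a_{\ell-1}$. Let $f\in\mathcal F$ be positive exactly on these cells. Then $f$ and $h_t$ differ only inside cell $a_\ell$, which is uniform among at least $K/2$ cells.

Run the algorithm on $f$. This run is independent of $a_\ell$, so it touches that cell with probability at most $1/2$. Otherwise it coincides with the run on $h_t$. The band lies inside cell $a_\ell$, and $f$ errs on its positive half.

For part 2, let $f$ be positive exactly on $[0,t-1/K]$. As before, the runs on $f$ and $h_t$ coincide with probability at least $1/2$. The $K/2$ possible targets are at mutual distance $2/K$. So the output of the run on $f$ is at distance less than $1/K$ from at most one of them. That one is the actual target with probability at most $2/K$. □

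## 4.2 Discussion

Take $k=1$ and $K$ of order $1/r$ in part 1. Then some thresholds require $\Omega(1/r)$ labels, even when $d=4$. So an exceptional set of thresholds is unavoidable.

Averaging part 1 over $t$ shows that, for some score, the left side of (1.1) is at least $kr/(4K)$. Take $K$ to be about $k/(8\delta)$. For small $\delta$ and $r\le\delta/d$, the guarantee (1.1) therefore requires $\Omega(d/\delta)$ labels.

The term in $\nu$ has the right order for $\nu\le r$. If the labels come from $h_{t+\nu}$, then $h_{t+\nu}$ belongs to $\mathcal V$ and errs on mass $\nu$ inside the band.

Part 2 shows that learning the whole classifier can take $\Omega(1/\epsilon)$ labels at a constant fraction of thresholds. For $k=1$, the maps $\Phi^{-1}\circ g_a$ are $K$ one-dimensional Gaussian feature maps. So Corollary 3.1 cannot be obtained by first learning the target. The labels suffice once the representation is known, even though no algorithm could have learned the target from that many labels without knowing it.

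We leave open the gap between the lower bound $d/\delta$ and the upper bound $d^2/\delta^4$. The second factor of $d$ comes from restarting the potential whenever the region changes in Lemma 2.4.

# Appendix A. Deviation Bounds

The following is a standard consequence of the normalized uniform convergence bound of Vapnik and Chervonenkis, as stated in [Hsu10, Lemma A.2], together with Sauer's lemma.

**Lemma A.1.** *There is a universal constant $C$ such that the following holds. Let $\mathcal E$ be a class of sets with VC dimension at most $d$, and let $\gamma\in(0,1/2]$. Let $\hat P$ be the empirical distribution of $k\ge Cd\ln(1/\gamma)/\gamma$ iid draws from $P$. With probability at least $1-\gamma$, every $E\in\mathcal E$ satisfies $P(E)\le2\hat P(E)+\gamma$.*

# Bibliography

[BBZ07] M.-F. Balcan, A. Broder, and T. Zhang. Margin based active learning. COLT, 2007.

[BHLZ10] A. Beygelzimer, D. Hsu, J. Langford, and T. Zhang. Agnostic active learning without constraints. NIPS, 2010.

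[BHW08] M.-F. Balcan, S. Hanneke, and J. Wortman. The true sample complexity of active learning. COLT, 2008.

[BL13] M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. COLT, 2013.

[CAL94] D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15(2):201–221, 1994.

[Das05] S. Dasgupta. Coarse sample complexity bounds for active learning. NIPS, 2005.

[DHM07] S. Dasgupta, D. Hsu, and C. Monteleoni. A general agnostic active learning algorithm. NIPS, 2007.

[Fri09] E. Friedman. Active learning for smooth problems. COLT, 2009.

[Han07] S. Hanneke. A bound on the label complexity of agnostic active learning. ICML, 2007.

[Han12] S. Hanneke. Activized learning: Transforming passive to active with improved label complexity. *JMLR*, 13, 2012.

[Han25] S. Hanneke. Agnostic active learning is always better than passive learning. NeurIPS, 2025.

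[HLW94] D. Haussler, N. Littlestone, and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2), 1994.

[Hsu10] D. Hsu. *Algorithms for Active Learning*. PhD dissertation, UC San Diego, 2010.

[HY15] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16, 2015.

[Kää06] M. Kääriäinen. Active learning in the non-realizable case. ALT, 2006.

[KK05] S. Kakade and A. Kalai. From batch to transductive online learning. NIPS, 2005.

[LLW19] D. Lowell, Z. Lipton, and B. Wallace. Practical obstacles to deploying active learning. EMNLP, 2019.

[LRS15] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. COLT, 2015.

[PZ23] E. Price and Y. Zhou. A competitive algorithm for agnostic active learning. NeurIPS, 2023.

[TD17] C. Tosh and S. Dasgupta. Diameter-based active learning. ICML, 2017.

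[TH22] Y.-P. Tang and S.-J. Huang. Active learning for multiple target models. NeurIPS, 2022.

[TM11] K. Tomanek and K. Morik. Inspecting sample reusability for active learning. Workshop on Active Learning and Experimental Design, 2011.

[vTL22] G. van Tulder and M. Loog. On the reusability of samples in active learning. arXiv:2206.06276, 2022.

[ZC14] C. Zhang and K. Chaudhuri. Beyond disagreement-based agnostic active learning. NIPS, 2014.
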